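# Smaller convex hull representations for mixed-integer zero–one problems whose continuous part has a short binary description

Claude

*Autonomous unpublished manuscript*

**Abstract**

The final level of the Sherali–Adams hierarchy represents the convex hull of a mixed-integer zero–one set by one block of constraints for each of the $2^n$ binary points. We show that far fewer constraints suffice if the continuous variables are determined by the binary ones and can be written with $p=O(n)$ bits in total. The constraints of the problem are otherwise arbitrary. The convex hull then has an exact linear representation with $2^{n-n/(\log n)^{O(1)}}$ inequalities, and an exact semidefinite representation of order $O((2-\delta)^n)$, where $\delta>0$ depends on the bound on $p/n$. The semidefinite saving remains superpolynomial for $p=o(n^2/\log^3 n)$. The results extend to continuous variables ranging over Minkowski sums selected from $p$ fixed polytopes, at the added cost of describing those polytopes. They follow from bounds for arbitrary zero–one polytopes. In particular, every such polytope with $N$ vertices in dimension $O(\log N)$ has a semidefinite representation of order $N^{1-\Omega(1)}$.

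*Key words:* Mixed-integer zero–one problems; Reformulation-linearization technique; Convex hull representations; Extension complexity; Sumsets

## 1. Introduction

Sherali and Adams [14] proved that their reformulation-linearization technique (RLT) yields, at level $n$, the convex hull of any bounded mixed-integer zero–one linear set with $n$ binary variables. With $R$ constraints and $m$ continuous variables, that level has $2^n(R+2m)$ inequalities. Even if each binary point determines the continuous variables, the construction amounts to listing all feasible points. The present paper shows that this enumeration can be avoided when the continuous part of a solution has a short binary description. The core result concerns an arbitrary set $E\subseteq\{0,1\}^D$ with $N\ge4$ points. Putting $\kappa=2D/\log N$, we prove that $\operatorname{conv}(E)$ has

$$
\begin{aligned}
&\text{a linear representation of size at most } D^C N^{1-(\kappa\log D)^{-C}},\\
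&\text{a semidefinite representation of size at most } D^C N^{1-c/(\kappa\log^2\kappa)},
\end{aligned}\tag{1}
$$

where $c,C>0$ are absolute constants. Logarithms are binary. A *representation* is a polyhedron or spectrahedron that maps affinely onto the convex hull. Its *size* is the number of linear inequalities plus the total order of the semidefinite blocks.

Other general convexification methods also pay for every binary point in the worst case. This applies to the disjunctive construction of Balas [2] and to the hierarchy of Lasserre [10]. Fawzi et al. [6] halve the required Lasserre level for unconstrained quadratic problems, but the matrix still has order at least $2^{n-1}$.

The closest general bound known to us is that of Averkov et al. [1], who represent every zero–one polytope in dimension $D\ge4$ with $9\cdot2^D/D$ inequalities. Hrubeš and Talebanfard [8] reach $O(2^{D/2})$ for a polytope that has the correct binary points but need not be their convex hull. Both bounds are measured against the entire cube. In our application $D=n+p$ and $N\le 2^n$, so both exceed $N$ once $p$ is a large multiple of $n$. In contrast, (1) is measured against the number of feasible points.

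A second line of work concerns low dimensions. Shitov [15] obtained sublinear representations of polygons. Kwan et al. [11] obtained size $\Theta(\sqrt N)$ for random $N$-vertex polytopes of fixed dimension. They also constructed polytopes of dimension $N^{o(1)}$ that require $N^{1-o(1)}$ inequalities. Our bounds require no randomness of the instance and apply in logarithmic dimension and somewhat beyond, where we know of no earlier superpolynomial saving over $N$ for arbitrary $E$. One case of our linear construction adapts the subtraction idea of [11, 15].

Section 2 defines the class of problems and the linearization scheme. Section 3 uses sumsets to find parts of $E$ on which a valid inequality is nearly constant. Sections 4 and 5 prove the semidefinite and linear bounds. Section 6 returns to mixed-integer sets and states the limits of the results.

## 2. Generation of the representations

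Let $X\subseteq\{0,1\}^n\times\mathbb R^m$, and write $X(x)=\{y:(x,y)\in X\}$. A *$p$-bit description* of $X$ consists of nonempty polytopes $P_1,\dots,P_p\subseteq\mathbb R^m$ and a set $E\subseteq\{0,1\}^{n+p}$ such that

$$X(x)=\operatorname{conv}\bigcup_{\phi:\,(x,\phi)\in E}(\phi_1P_1+\dots+\phi_pP_p)\quad\text{for all }x\in\{0,1\}^n.\tag{2}$$

Let $L$ be the total number of inequalities defining the $P_k$. Equations are not counted.

**Example 2.1.** Suppose that each feasible $x$ determines $y\in[0,1]^m$, and that $Qy$ is integral for a fixed positive integer $Q$. Binary expansion gives (2) with single points $P_k$, and with $p=m\lceil\log(Q+1)\rceil$, $L=0$ and $|E|\le2^n$. The case $Q=1$ includes linearizations of $m$ monomials of any degrees, or of a Boolean circuit with $m$ gates, under arbitrary side constraints. Taking segments for the $P_k$ covers variable bounds $0\le y_k\le g_k(x)$ with arbitrary Boolean functions $g_k$.

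**Lemma 2.2.** *Under* (2), *a representation of* $\operatorname{conv}(E)$ *of size $s$ yields one of* $\operatorname{conv}(X)$ *of the same type and of size at most $s+L$.*

**Proof.** Consider the points $(x,\sum_k y^k)$ with $(x,\phi)\in\operatorname{conv}(E)$ and $y^k\in\phi_kP_k$. The last conditions are obtained by homogenizing the descriptions of the $P_k$. These points form a convex set containing $X$. Conversely, write $y^k=\phi_k\pi_k$ with $\pi_k\in P_k$, and $(x,\phi)=\sum_i\lambda_i(x^i,\phi^i)$ as a convex combination of points of $E$. The given point is the same combination of the points $(x^i,\sum_k\phi^i_k\pi_k)\in X$. □

Now fix $E\subseteq\{0,1\}^D$. We use the RLT with freely chosen factors.

*Step 1 (Reformulation).* Choose a finite family $\mathcal G$ of nonnegative functions on $E$, called *factors*, and a finite family of linear spaces $W$ of functions on $E$.

*Step 2 (Linearization).* Take all vectors $(\Lambda(z_1),\dots,\Lambda(z_D))$, where $\Lambda$ is a linear functional on $\mathbb R^E$ satisfying

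$$\Lambda(1)=1,\qquad\Lambda(g)\ge0\ \ (g\in\mathcal G),\qquad\Lambda(g^2)\ge0\ \ (g\in W,\text{ for each }W).\tag{3}$$

The values of $\Lambda$ on monomials are the usual RLT variables. The final RLT level corresponds to taking the indicators of single points as factors. System (3) has size $|\mathcal G|+\sum_W\dim W$, and it is linear if no spaces are used.

Fix a family $\mathcal F$ of affine functions such that $\operatorname{conv}(E)=\{z:f(z)\ge0\text{ for all }f\in\mathcal F\}$. A facet is determined by at most $D$ vertices, so we may take $|\mathcal F|\le2^{D^2}+2D\le2^{2D^2}$. The next lemma is the easy direction of the factorization theorems of [17, 7].

**Lemma 2.3.** *Suppose that every $f\in\mathcal F$ is, on $E$, a nonnegative combination of factors and of squares of members of the spaces $W$. Then* (3) *represents* $\operatorname{conv}(E)$.

**Proof.** Evaluation at a point of $E$ satisfies (3). Conversely, (3) gives $\Lambda(f)\ge0$ for all $f\in\mathcal F$. □

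Functions defined on a subset of $E$ are extended by zero. Hence we may partition $E$ and treat its pieces separately.

## 3. Parts on which a valid inequality is nearly constant

Put $N=|E|$, $\ell=\frac12\log N$ and $\kappa=D/\ell\ge2$. We write $a\lesssim b$ for $a\le D^{O(1)}b$ with an absolute exponent. We may assume that $D$ exceeds any given absolute constant, since otherwise (1) holds by increasing $C$.

We use the following *sampling principle*. Suppose that there are at most $2^{D^3}$ tasks, and that a random object accomplishes each with probability at least $\pi$. By the union bound, some list of $\lceil(D^3+1)/\pi\rceil$ objects accomplishes them all.

Let $rY=Y+\dots+Y$ denote the $r$-fold sumset. For $Y\subseteq E$ we have $|rY|\le(r+1)^D$. Fix a set $\mathcal H$ of one or two integers in $[2,D^2]$ and a number $A\ge6\kappa\sum_{h\in\mathcal H}\log h$. For nonempty $Y\subseteq E$, put

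$$\Phi_h(Y)=h^{-2}\sum_{r=1}^{h^2}\log|rY|\ \in\ [0,\,3D\log h].$$

Call $Z\subseteq E$ *regular* if $|Z|\ge2^{\ell/2}$ and

$$\Phi_h(Z)-\Phi_h(Y)\le A\log(|Z|/|Y|)\quad\text{for all }h\in\mathcal H\text{ and }\emptyset\ne Y\subseteq Z.\tag{4}$$

**Lemma 3.1.** *The set $E$ can be partitioned into regular sets and fewer than $2^\ell$ further points.*

**Proof.** Let $E'\subseteq E$ have at least $2^\ell$ points. Choose a nonempty $Z\subseteq E'$ maximizing $A\log|Z|-\sum_h\Phi_h(Z)$. Since $\sum_h\Phi_h(E')\le A\ell/2$, comparison with $E'$ gives $|Z|\ge2^{\ell/2}$. Comparison with $Y\subseteq Z$ gives (4), because each $\Phi_h$ is monotone. Remove $Z$ and repeat. □

The leftover points are handled by their indicators. Thus, to obtain size $\lesssim N2^{-\delta}$ with $\delta\le\ell/4$, it suffices to express all $f\in\mathcal F$ on each regular $Z$ with size

$$\lesssim\ 2^{\ell/4}+2^{-\delta}|Z|.\tag{5}$$

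Fix a regular $Z$. Sets such as $\{f\le\theta\}$ are henceforth subsets of $Z$. For $j>0$, let $\theta(f,j)$ be the least $\theta$ with $|\{f\le\theta\}|\ge2^{-j}|Z|$. Then $\theta(f,j)\ge0$, and $|\{f<\theta(f,j)\}|<2^{-j}|Z|$. The *oscillation* of a function on a set is its maximum minus its minimum.

Call $(h,j)$ *admissible* if $h\in\mathcal H$ and $9D\log h\le Ajh$. For such a pair, and any $Y\subseteq Z$ with $|Y|\ge2^{-j}|Z|$, there is an $r\in\{1,\dots,h^2\}$ with

$$|(r+h)Z|\le2^{4Aj/3}|rY|.\tag{6}$$

Indeed, by telescoping, the average over $r$ of $\log|(r+h)Z|-\log|rZ|$ is at most $h^{-1}\log|(h^2+h)Z|\le3h^{-1}D\log h\le Aj/3$. By (4), the average of $\log|rZ|-\log|rY|$ is at most $Aj$.

The next proof combines an inclusion of the type used by Katz and Koester [9] with Ruzsa's covering argument. It also uses Ruzsa's triangle inequality $|U||V-V'|\le|V+U||V'+U|$ for finite sets (see [16, Chapter 2]).

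**Lemma 3.2.** *Let $(h,j)$ be admissible. There is a list of $\lesssim2^{3Aj}$ partitions of $Z$, each with at most $2^{3Aj+1}$ parts, with the following property. For every $f\in\mathcal F$, some partition in the list makes the oscillation of $f$ on each part at most $4h^2\theta(f,j)$.*

**Proof.** For an integer $r$ and $s\in\mathbb Z^D$, put $S_s=rZ\cap(s-rZ)$. Call $(r,s)$ *economical* if $S_s\neq\emptyset$ and $|Z+S_s|\le2^{3Aj+1}|S_s|$. For such a pair, choose a maximal set of points $z_i\in Z$ whose translates $z_i+S_s$ are disjoint. There are at most $2^{3Aj+1}$ of them. Every $z\in Z$ lies in some $z_i+S_s-S_s$, and assigning $z$ to one such $i$ defines a partition.

Fix $f$. Put $\theta=\theta(f,j)$ and $Y=\{f\le\theta\}$, and take $r$ as in (6). By telescoping, some $r'\in\{1,\dots,h\}$ satisfies $|(r'+1)Z|\le2^{Aj/3}|r'Z|$. The triangle inequality with $U=r'Z$ gives $|rZ-Z|\le2^{Aj/3}|(r+h)Z|$. Since

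$$Z+S_s\subseteq(r+1)Z\cap(s+Z-rZ),$$

we obtain

$$\sum_s|Z+S_s|\le|(r+1)Z|\,|rZ-Z|\le2^{3Aj}|rY|^2.$$

Hence the pairs that are not economical contribute at most $|rY|^2/2$ to $\sum_s|S_s|$. On the other hand,

$$\sum_{s\in2rY}|S_s|\ge|rY|^2,\qquad\sum_s|S_s|=|rZ|^2\le2^{3Aj}|rY|^2.$$

Draw $r$ uniformly from $\{1,\dots,h^2\}$, and then draw $s$ with probability $|S_s|/|rZ|^2$. With probability at least $h^{-2}2^{-3Aj-1}$, the pair is economical and $s\in2rY$.

Suppose that this happens. Since $f$ is affine, $f_r(v_1+\dots+v_r)=\sum_if(v_i)$ is well defined and nonnegative on $rZ$. For $\sigma\in S_s$ we have $f_r(\sigma)+f_r(s-\sigma)\le2r\theta$, so $0\le f_r(\sigma)\le2r\theta$. Therefore $|f(z)-f(z_i)|\le2h^2\theta$ on the part of $z_i$. The sampling principle provides the list. □

We shall twice use a familiar fact. Take a simplex of maximum volume with vertices in a finite set $Y$, within the affine hull of $Y$. By Cramer's rule, all barycentric coordinates of points of $Y$ with respect to this simplex lie in $[-1,1]$. The sets in the next lemma are a one-sided discrete analogue of Macbeath regions.

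**Lemma 3.3.** *Let $(D^2,j)$ be admissible, and let a number $t_f\ge\theta(f,j)$ be given for each $f\in\mathcal F$. There is a list of $\lesssim2^{3Aj}$ subsets of $Z$ that contains, for each $f$, a set $O$ with*

$$\{f\le t_f\}\subseteq O\subseteq\{f\le2D^4t_f\}.$$

**Proof.** Put $h=D^2$. Draw $r$ uniformly from $\{1,\dots,h^2\}$ and $s$ uniformly from $(r+h)Z$, and let

$$O=\{z\in Z:\ s-z\in(r+h-1)\cdot\operatorname{conv}(Z)\}.$$

Fix $f$ and put $Y=\{f\le t_f\}$. Let $s_0$ be a sum of $h$ points of $Y$, repetitions allowed, that includes all vertices of a maximum-volume simplex of $Y$. By (6), the event $s\in s_0+rY$ has probability at least $h^{-2}2^{-3Aj}$.

Suppose that this event occurs. For $z\in Y$, the bound on barycentric coordinates expresses $s-z$ as a nonnegative combination of points of $Y$ of total weight $r+h-1$. So $Y\subseteq O$. For $z\in O$, nonnegativity of $f$ on $\operatorname{conv}(Z)$ gives $f(z)\le(r+h)t_f\le2D^4t_f$. Apply the sampling principle. □

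Our last tool is a form of two-level hashing [5].

**Lemma 3.4.** *Let $0\le j\le\log|Z|$, and let $\mathcal S$ be a family of at most $2^{3D^2}$ subsets of $Z$. There is a family of $\lesssim2^{-j}|Z|$ subsets of $Z$, called cells, such that:*

(i) *$|B\cap S|\lesssim1+2^j|S|/|Z|$ for every cell $B$ and every $S\in\mathcal S$;*

(ii) *if $S\in\mathcal S$ and $|S|\le2^{-j}|Z|$, then $Z$ has a partition into cells that each contain at most one point of $S$.*

**Proof.** Assign the points independently and uniformly to $u=\lceil2^{-j}|Z|\rceil$ classes. Put $t=\lceil6|S|/u\rceil+D^3$. A given class receives at least $t$ points of $S$ with probability at most $(e|S|/(ut))^t\le2^{-D^3}$. Fix an assignment in which this never happens. Then (i) holds for all subsets of classes.

In (ii), each class contains fewer than $D^3+6$ points of $S$. A random map to $(D^3+6)^2$ values is injective on these points with probability at least $1/2$. By the sampling principle, $\lesssim1$ maps serve all classes and all $S$. The cells are the intersections of the classes with the fibres of these maps. □

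## 4. The semidefinite representation

We subtract a low-degree sum of squares from $f$ on each part, leaving a remainder that is almost constant except at a few points. The first lemma performs the subtraction and the second expresses the remainder. Chebyshev polynomials serve a related purpose in Barvinok's approximation of convex bodies [3].

**Lemma 4.1.** *Let $M\ge2$, let $k\ge1$ be an integer, and put $\varepsilon=16M^22^{-2k/\sqrt M}$. There are a polynomial $g$ of degree $2k+2$, nonnegative on $\mathbb R$, and a number $\rho_0>0$, such that $\rho(t)=t-g(t)$ satisfies*

$$0\le\rho\le\rho_0\ \text{ on }[0,M],\qquad\rho\ge(1-\varepsilon)\rho_0\ \text{ on }[1,M].$$

**Proof.** Let $T_k$ be the Chebyshev polynomial, and let $K(s)$ be the multiple of $T_k\big(\frac{M+1-2s}{M-1}\big)^2$ with $\int_0^MK=1$. Put $g(t)=\int_0^t(t-s)K(s)\,ds$, which is nonnegative for all real $t$. On $[0,M]$,

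$$\rho(t)=\int_0^M\min\{s,t\}K(s)\,ds.$$

Take $\rho_0=\rho(M)$. For $t\ge1$ we have $\rho_0-\rho(t)\le\int_1^MsK(s)\,ds$, while $\rho_0\ge\int_0^{1/2}sK(s)\,ds$. The Chebyshev factor has absolute value at most $1$ on $[1,M]$. On $[0,\frac12]$ it is at least $T_k(1+\frac1{M-1})\ge\frac12(1+M^{-1/2})^k\ge\frac12 2^{k/\sqrt M}$. The ratio of the two integrals is therefore at most $\varepsilon$. □

**Lemma 4.2.** *Let $B$ be a set of at most $b^2$ points, and let $b\varepsilon\le1/2$. There is a space $W_B$ of dimension at most $2b$ with the following property. Every $\psi:B\to[0,1]$ that is at least $1-\varepsilon$ at all but at most one point is a sum of squares of members of $W_B$.*

**Proof.** Embed $B$ in the grid $\{0,\dots,b-1\}^2$ and extend $\psi$ by $1$. Let $W_B$ be spanned by the row indicators $\alpha_i$ and the column indicators $\gamma_k$. By symmetry, the exceptional point may be taken to be $(0,0)$. Put $v=\psi(0,0)$, $\alpha=\sum_{i\ge1}\alpha_i$ and $\gamma=\sum_{k\ge1}\gamma_k$. Put $\eta_{ik}=\psi(i,k)-1\in[-\varepsilon,0]$ for $(i,k)\ne(0,0)$. Evaluation at each grid point verifies

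$$
\begin{aligned}
\psi={}&\tfrac v2\big[(1-\alpha)^2+(1-\gamma)^2\big]+\tfrac{1-v}2(\alpha-\gamma)^2\\
&+\sum_{i\ge1}(\tfrac12+\eta_{i0})\alpha_i^2+\sum_{k\ge1}(\tfrac12+\eta_{0k})\gamma_k^2+\sum_{i,k\ge1}(\eta_{ik}-\eta_{i0}-\eta_{0k})\alpha_i\gamma_k.
\end{aligned}
$$

The quadratic form in the second line has diagonal entries at least $\frac12-\varepsilon$. Each of its rows has at most $b-1$ other nonzero entries, of absolute value at most $\varepsilon$. It is diagonally dominant and hence positive semidefinite. □

**Theorem 4.3.** *Every $E\subseteq\{0,1\}^D$ with $N\ge4$ points satisfies the semidefinite bound in* (1).

**Proof.** For sufficiently large absolute constants $C_1,C_2$, put

$$h=\lceil C_1\kappa\log\kappa\rceil,\quad\mathcal H=\{h\},\quad A=6\kappa\log h,\quad j=\frac{\ell}{48A},\quad M=4h^2+1,\quad k+1=\Big\lfloor\frac{\ell}{C_2\log\kappa}\Big\rfloor.$$

If $k<1$, then $\ell/(\kappa\log^2\kappa)=O(1)$ and the trivial bound $N$ suffices. Otherwise,

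$$\delta:=\min\{j/2,\ k/\sqrt M\}=\Omega\big(\ell/(\kappa\log^2\kappa)\big).$$

The pair $(h,j)$ is admissible. For a regular $Z$, Lemma 3.2 gives $\lesssim2^{\ell/8}$ parts in all. On each part, take the space of polynomials of degree at most $k+1$. Its dimension is at most $(eD/(k+1))^{k+1}\le2^{\ell/8}$, so these spaces have total size $\lesssim2^{\ell/4}$.

Apply Lemma 3.4 with parameter $2\delta$ to $Z$ and the sets $\{f<\theta(f,j)\}$. This gives $\lesssim2^{-2\delta}|Z|$ cells, each with at most $b^2$ points, where $b\lesssim2^\delta$. For the $\varepsilon$ of Lemma 4.1 we have $b\varepsilon\lesssim2^{-\delta}$. Thus either $2^\delta\lesssim1$, and the trivial bound again suffices, or $b\varepsilon\le1/2$. In the latter case, add the spaces $W_B$ of all cells. Their total size is $\lesssim2^{-\delta}|Z|$, so (5) holds.

It remains to express a given $f\in\mathcal F$. Use its partition from Lemma 3.2. If $\theta(f,j)=0$, then $f$ is a nonnegative constant on each part, and we are done. Otherwise, scale $f$ so that $\theta(f,j)=1$. On a part where $f$ has minimum $\mu$, put $t=f-\max\{\mu-1,0\}$. Then $0\le t\le M$, and $t\ge1$ wherever $f\ge1$. We have

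$$f=\big[\max\{\mu-1,0\}+g(t)\big]+\rho(t).$$

A nonnegative univariate polynomial is a sum of squares, so the bracket is a sum of squares from the space of that part. The function $\rho(t)/\rho_0$, now viewed on all of $Z$, takes values in $[0,1]$ and is at least $1-\varepsilon$ outside $\{f<1\}$. Partition $Z$ into cells that each contain at most one point of $\{f<1\}$, and apply Lemma 4.2 on each cell. Lemma 2.3 completes the proof. □

## 5. The linear representation

Lemma 4.2 has no linear counterpart of the same size. We replace it by two arguments, according to how fast the sets $\{f\le\theta\}$ grow with $\theta$. Each needs one lemma.

**Lemma 5.1.** *For every nonempty finite $P\subseteq\mathbb R^D$ there are at most $D+2$ nonnegative functions on $P$ whose nonnegative combinations include every affine function with minimum at least $D+1$ times its oscillation.*

**Proof.** Let $\lambda_i$ be the barycentric coordinates for a maximum-volume simplex of $P$, with vertices $v_i$. Use the functions $1$ and $1+\lambda_i$. If $f$ has minimum $\mu$, then

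$$f=\Big[\mu-\sum_i(f(v_i)-\mu)\Big]+\sum_i(f(v_i)-\mu)(1+\lambda_i),$$

and the hypothesis makes the bracket nonnegative. □

The second lemma rests on two published results.

* *Regular $M$-ellipsoids* (Pisier [12, Chapter 7]). There is an absolute constant $c_1$ such that every origin-symmetric convex body $K\subseteq\mathbb R^{d_0}$ has a centred ellipsoid $\mathcal E$ with the following property. For all $t\ge1$, the body $K$ is covered by at most $\exp(c_1d_0/t)$ translates of $t\mathcal E$, and its polar $K^\circ$ by at most that many translates of $t\mathcal E^\circ$.
* *Random projections* (see [4]). Let $\pi$ be the orthogonal projection of $\mathbb R^{kd}$ onto a uniformly random $d$-dimensional subspace. For fixed $u$ and $0<s\le1$, we have $\big|k\|\pi u\|^2-\|u\|^2\big|\le s\|u\|^2$ except with probability at most $2\exp(-s^2d/12)$.

By polarization, the second result gives $|k\langle\pi u,\pi v\rangle-\langle u,v\rangle|\le s\|u\|\|v\|$ except with probability at most $4\exp(-s^2d/12)$.

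**Lemma 5.2.** *Let $P\subseteq\mathbb R^D$ be nonempty and finite, let $D^{0.99}\le\beta\le D$, and put $\nu=(D\log D)/\beta$. There is a random family $\mathcal B$ of $\lesssim2^\beta$ nonnegative functions on $P$ with the following property. For each affine $f$ with $|f|\le1$ on $P$, one can select $g_a\in\mathcal B$ and real numbers $f_a$ such that*

$$\sum_ag_a=1,\qquad\sum_af_ag_a=f.$$

*Moreover, the error $\Delta(z)=\max\{|f_a-f(z)|:g_a(z)>0\}$ is always at most $D^{1/10}$, and*

$$\Pr[\Delta(z)>\eta]\le D\exp(-c_2\eta^2D/\nu^5)\qquad(z\in P,\ D^{-1/2}\le\eta\le1),\tag{7}$$

*where $c_2>0$ is absolute.*

**Proof.** Identify $z$ with $(z,1)$. Work in the linear span of these vectors, and put $K=\operatorname{conv}(\pm P)$, so that $f\in K^\circ$. Choose coordinates in which Pisier's ellipsoid is the Euclidean unit ball, and take $t=\nu$. After moving the centres into the bodies, we have two nets, in $K$ and in $K^\circ$, each with at most $2^{\beta/4}$ points. They give decompositions

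$$z=\bar z+z',\qquad f=\bar f+f',\qquad\|z'\|,\|f'\|\le2\nu,$$

where $\bar z$ and $\bar f$ are net points. We fix the decomposition of each $z$ once and for all.

Put $d=\lfloor\beta/(20\log D)\rfloor$ and $k=\lceil(D+1)/d\rceil=O(\nu)$, and embed the space in $\mathbb R^{kd}$. Split a uniformly random orthonormal basis into $k$ blocks of $d$ vectors, with orthogonal projections $\pi_1,\dots,\pi_k$. This basis is the only random choice on which $\mathcal B$ depends.

For a fixed basis, a net point $\bar f$, and $z\in P$, consider the following experiment. Choose $i\in\{1,\dots,k\}$ uniformly. Round the $d$ coordinates of $\pi_iz'$ and the number $\langle\bar f,z\rangle$ to adjacent multiples of $D^{-2}$, randomly and preserving their means. Call the results $\xi$ and $\zeta$. The outcome is $a=(\bar z,i,\xi,\zeta)$, and $g_a(z)$ is its probability. Let $\mathcal B$ contain these functions for all $\bar f$ and $a$. Each rounded number has at most $D^3$ possible values, so

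$$|\mathcal B|\le2^{\beta/2}kD^{3d+3}\lesssim2^\beta.$$

Put $f_a=\zeta+\langle f',\bar z\rangle+k\langle\pi_if',\xi\rangle$. Its mean in the experiment is $f(z)$, which proves the two identities. Rounding changes it by at most $D^{-2}(1+2\nu k\sqrt d)\le1/D$. Hence

$$\Delta(z)\le1/D+\max_i\big|k\langle\pi_if',\pi_iz'\rangle-\langle f',z'\rangle\big|.$$

The right side is $O(\nu^3)$, and so is at most $D^{1/10}$. The projection estimate with $s=\eta/(8\nu^2)$, summed over the $k$ blocks, gives (7). □

**Theorem 5.3.** *Every $E\subseteq\{0,1\}^D$ with $N\ge4$ points satisfies the linear bound in* (1).

**Proof.** Put $\lambda=\kappa\log D$. If $\log N\le\lambda^C$, the trivial bound suffices. We may therefore assume $\lambda\le D^{1/C}$. All exponents denoted by $O(1)$ below are independent of $C$. We choose $C$ so large that each of the finitely many quantities of order $\lambda^{O(1)}$ below is at most $D^{1/100}$.

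Put $A=24\lambda$ and

$$j_i=\ell/(48A)^{i+1}\qquad(i=0,\dots,35).$$

Let $h\ge2$ be the least integer with $9D\log h\le Aj_{35}h$, and put $\omega=4h^2$. Both $h$ and $\omega$ are at most $\lambda^{O(1)}$. Take $\mathcal H=\{h,D^2\}$. All pairs $(h,j_i)$, and the pair $(D^2,j_0)$, are admissible.

Fix a regular $Z$. For $f\in\mathcal F$, write $\theta_i=\theta(f,j_i)$, so that $\theta_0\le\dots\le\theta_{35}$. We construct factors for each of three cases and take their union.

*Case 1: $\theta_0=0$.* The function $f$ is constant on the parts of a partition given by Lemma 3.2 for $j_0$. The $\lesssim2^{\ell/8}$ indicators of parts suffice.

*Case 2: $\theta_{35}>D^7\theta_0>0$.* Scale $f$ so that $\theta_0=1$. Lemma 3.2 for $j_0$ gives a partition on whose parts $f$ has oscillation at most $\omega\le D$. Lemma 3.3 gives a set $O$ with

$$\{f\le7D^2\}\subseteq O\subseteq\{f\le14D^6\}\subseteq\{f<\theta_{35}\}.$$

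Both come from lists of length $\lesssim2^{\ell/16}$, and $|O|<2^{-j_{35}}|Z|$. Apply Lemma 3.4 with parameter $j_{35}$ to the listed sets $O$ of that size. For each such $O$, fix one partition into cells that separates its points. Let $z^*$ be the point of $O$ in the cell of $z$, if there is one.

Call a part *low* if the minimum of $f$ on it is at most $(D+1)D$. On a low part $f\le(D+2)D$, so that part is contained in $O$. Put $u(z)=f(z^*)$ if $z^*$ exists and lies in a low part, and $u(z)=0$ otherwise. Then $u$ is a nonnegative combination of indicators of cells, of which there are $\lesssim2^{-j_{35}}|Z|$.

Group the points $z$ according to the part of $z$, the part of $z^*$ (or its absence), and whether $z=z^*$. On each group, one of the following holds.

* The point $z=z^*$ lies in a low part, and $f-u=0$.
* The point $z^*\neq z$ lies in a low part. Then $z\notin O$. The function $f-u$ is linear in $z-z^*$, has oscillation at most $2D$, and is at least $7D^2-(D+2)D\ge2D(D+1)$.
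* We have $u=0$ and $z$ does not lie in a low part. Then $f-u=f$ has oscillation at most $D$ and is at least $(D+1)D$.

Lemma 5.1, applied to the vectors $z-z^*$ and to the vectors $z$ of the group, expresses $f-u$ with $O(D)$ factors per group. The groups depend only on the listed partition and the listed set $O$. Their total number is $\lesssim2^{\ell/16}\cdot2^{\ell/16}\cdot2^{\ell/8}=2^{\ell/4}$.

*Case 3: $0<\theta_{35}\le D^7\theta_0$.* There is an $i<35$ such that $\theta=\theta_i$ and $\theta'=\theta_{i+1}$ satisfy $\theta'\le D^{1/5}\theta$. We treat each value of $i$ separately.

Lemma 3.2 for $j_{i+1}$ gives $\lesssim2^{j_i/8}$ parts in all. Put $\beta=j_{35}/2$, so that $\nu\le\lambda^{O(1)}$. A *trial* consists of drawing the family of Lemma 5.2 for each of these parts.

For the given $f$, use a partition on whose parts it has oscillation at most $\omega\theta'$. On each part, apply Lemma 5.2 to $(f-\min f)/(\omega\theta')$ and undo the scaling. This gives $1=\sum g_a$ and $f=\sum f_ag_a$ on $Z$. By (7), the rescaled error satisfies

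$$\Delta(z)\le D\theta/2,\qquad\Pr[\Delta(z)>\theta/4]\le D^{-10},\qquad\Pr[\Delta(z)>\theta'/2]\le D2^{-\sigma}.\tag{8}$$

For the second bound, use $\eta=\theta/(4\omega\theta')\ge D^{-1/4}$. For the third, use $\eta=1/(2\omega)$ and put

$$\sigma=\min\{j_{35},\ c_2D/(4\omega^2\nu^5)\}\ge\ell/\lambda^{O(1)}.$$

Define

$$F=\sum_a\max\{f_a-\theta/2,0\}\,g_a,\qquad H=\sum_a\max\{\theta/2-f_a,0\}\,g_a.$$

Then $f=F+\theta/2-H$ and $0\le H\le D\theta$. We also have three implications.

* If $\Delta(z)\le\theta/4$, then $H(z)\le\theta/2$. Indeed, if $f(z)\le\theta/4$, then $F(z)=0$ and $H(z)=\theta/2-f(z)$. Otherwise $f_a\ge0$ whenever $g_a(z)>0$.
* If $\Delta(z)\le\theta/4$ and $f(z)\ge\theta$, then $H(z)=0$.
* If $\Delta(z)\le\theta'/2$ and $f(z)\ge\theta'$, then $H(z)=0$.

Apply Lemma 3.4 with parameter $j_i$ to $Z$ and all the sets $\{f<\theta\}$ and $\{f<\theta'\}$. Partition $Z$ into cells that each contain at most one point of $\{f<\theta\}$. Consider one such cell $B$, and call this point $z_0$ if it exists. By Lemma 3.4(i),

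$$|B|\lesssim2^{j_i},\qquad|B\cap\{f<\theta'\}|\lesssim2^{j_i-\sigma}.$$

Average $F$ and $H$ over $D^4$ independent trials, obtaining $\bar F$ and $\bar H$. The following hold with the stated failure probabilities.

1. $\bar H(z_0)\le\theta/2$. This fails with probability at most $D^{-6}$.
2. $\bar H(z)\le\theta/D^2$ for all other $z\in B$. A violation requires $\Delta(z)>\theta/4$ in at least $D$ trials. The failure probability is thus at most $2^D\binom{D^4}{D}D^{-10D}\le2^DD^{-6D}$.
3. $\bar H$ is nonzero at no more than $10s$ points of $B$. Here $s\lesssim2^{j_i-\sigma}$ is an integer, independent of $f$ and $B$, that bounds the expected number of such points by (8). By Markov's inequality, this fails with probability at most $1/10$.

Next, assign the points of $B$ independently and uniformly to $100s$ bins. Given 3, the bin of $z_0$ contains another point with $\bar H\ne0$ with probability at most $1/10$. Some bin contains $2D$ such points with probability at most $100s\cdot10^{-2D}$. Hence, with overall probability at least $1/2$, the sum of $\bar H$ over every bin is at most $\theta/2$.

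Write $I(z)$ for the bin of $z$. On $B$,

$$f(z)=\bar F(z)+\Big[\theta/2-\sum_{v\in I(z)}\bar H(v)\Big]+\sum_{v\in I(z)\setminus\{z\}}\bar H(v).\tag{9}$$

Take as factors on $B$ the indicators of the bins, all functions $g$ drawn in the trials, and the corresponding functions $z\mapsto\sum_{v\in I(z)\setminus\{z\}}g(v)$. When all bin sums are at most $\theta/2$, each of the three terms in (9) is a nonnegative combination of these factors.

The distribution of the factors does not depend on $f$. By the sampling principle, $\lesssim1$ repetitions for each cell serve every $f$. The total number of factors in this case is

$$\lesssim2^{-j_i}|Z|\,\big(2^{j_i/8+\beta}+2^{j_i-\sigma}\big)\lesssim2^{-3\sigma/8}|Z|.$$

The three cases establish (5) with $\delta=3\sigma/8\ge\ell/\lambda^{O(1)}$. Lemma 2.3 completes the proof. □

## 6. Mixed-integer convex hulls and remaining questions

Lemma 2.2 and Theorems 4.3 and 5.3 immediately give the main result.

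**Theorem 6.1.** *Let $X$ have a $p$-bit description with $N=|E|\ge4$. Put $D=n+p$ and $\kappa=2D/\log N$. Then* $\operatorname{conv}(X)$ *has a linear representation of size at most*

$$L+D^CN^{1-(\kappa\log D)^{-C}},$$

*and a semidefinite representation of size at most*

$$L+D^CN^{1-c/(\kappa\log^2\kappa)}.$$

The bounds do not depend on the number or degree of the constraints that define $X$.

**Corollary 6.2.** *Suppose in addition that $N\le2^n$, as in Example 2.1.*

(a) *Fix $a\ge0$. If $p\le an$ and $n$ is sufficiently large, then* $\operatorname{conv}(X)$ *has a linear representation of size at most $L+2^{n-n/(\log n)^{C+1}}$. It also has a semidefinite representation of size at most $L+(2-\delta)^n$, where $\delta=\delta(a)>0$.*

(b) *If $p=o(n^2/\log^3n)$, then* $\operatorname{conv}(X)$ *has a semidefinite representation of size at most $L+2^n/n^{\omega(1)}$.*

**Proof.** If $N\le2^{n/2}$, use the representation of size $L+N$. Otherwise $\kappa\le4D/n$. In (a), $\kappa$ is then bounded in terms of $a$. In (b), $n/(\kappa\log^2\kappa)$ grows faster than $\log n$. In both cases the saving in Theorem 6.1 absorbs the factor $D^C$. □

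These results do not cover every mixed-integer set, and some restriction is unavoidable. If the continuous variables comprise all monomials in $x$, the convex hull is a simplex with $2^n$ vertices and requires $2^n$ inequalities. Nor do we claim a faster algorithm. The factors are shown to exist by probabilistic arguments, and size counts inequalities and matrix order rather than nonzero coefficients.

The exponents have not been optimized. Already for $p=0$, counting arguments require linear size $2^{n/2-o(n)}$ [13] and semidefinite size $2^{n/4-o(n)}$ (see [1]) in the worst case. Two questions remain. The first is whether the linear bound in Corollary 6.2(a) can be made $L+(2-\delta)^n$ for every $a$. The second is whether a comparable saving holds for all mixed-integer sets with $O(n)$ continuous variables and constraints, without a short description of the form (2).
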